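# Limits on the likelihood gain of efficiently computable higher-order tree models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a higher-order tree model of order $k$, each position of a DNA signal depends on at most $k$ others. We ask what fraction of the optimal model's log-likelihood gain over a position weight matrix can be recovered in polynomial time. We prove two lower bounds, for sufficiently large constant $k$ and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. First, an algorithm returning a model of order $k$ can guarantee only an $O(\log k/k)$ fraction. Second, any constant fraction requires order $\Omega(k^2)$, even for weak signals, in which every small set of positions is nearly independent. For weak signals the second bound is tight: order $O(k^2)$ recovers almost all of the gain. For arbitrary signals, we show that a much higher order, depending only on $k$, recovers a $(1-o(1))\ln k/k$ fraction in expectation.

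## 1 Introduction

Brejová, Brown and Vinař [6] model DNA signals by higher-order trees (HOT models), which are Bayesian networks of bounded in-degree. For order 1, the model of maximum likelihood is a Chow–Liu tree [9]. For higher orders, they reduce training to a spanning hypertree problem and show that it is NP-hard for general weights. They then train their models with a greedy heuristic, and suggest that more elaborate heuristics are worth trying. Here, we study how much any such heuristic can guarantee.

We measure a model by its *gain*, the amount by which its log-likelihood exceeds that of the position weight matrix (PWM). Ziegler [19] gave a polynomial-time algorithm that finds a model of order $k$ with at least $1/k$ of the optimal gain. The strongest lower bounds we know of come from independent set in graphs of bounded degree [3, 5, 13]. They rule out fractions above $O(\log^2k/k)$, and they use freely chosen scores instead of likelihoods of data.

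In Section 3 we improve this bound to $O(\log k/k)$, and prove it for actual DNA training sets. The improvement separates the problem from independent set in graphs of degree $k$, where a fraction $\log^2k/k$ is attainable up to powers of $\log\log k$ [4]. Our lower bounds all assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and that the constant $k$ is sufficiently large.

One could respond by allowing the algorithm a higher order than the model it competes with. We determine how much higher the order must be for *weak* signals, defined in Section 2. This case is suggested by the small pairwise dependencies measured in splice sites [6, Table 5]. The answer is quadratic. Any constant fraction of the gain requires order $\Omega(k^2)$, and a simple algorithm of order $O(k^2)$ recovers almost all of it.

That algorithm is in Section 4. There we also show that a higher order helps on every signal: it raises the guaranteed fraction from $1/k$ to $(1-o(1))\ln k/k$.

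## 2 The gain of a signal model

A training set is a list of sequences over $\{A,C,G,T\}$, with positions indexed by a set $V$. Let $P$ be its empirical distribution. We write $I(h;T)$ for the mutual information under $P$ between a position $h$ and a set of positions $T$, in natural logarithms. We abbreviate $T\cup\{h\}$ and $T\setminus\{h\}$ to $T+h$ and $T-h$.

A *topology* $M$ of order $k$ gives each position $h$ a set $T_h$ of at most $k$ parents, with no directed cycles. We call $(T_h,h)$ a hyperedge with head $h$. By Theorem 1 of [6], the log-likelihood per sequence of the best model with this topology exceeds that of the PWM by
$$\mathrm{gain}(M)=\sum_h I(h;T_h).$$
Let $\mathrm{OPT}_k$ be the largest gain of a topology of order $k$.

An algorithm *achieves fraction $\rho$ with order $K$* if it runs in randomized polynomial time and returns a topology of order $K$ with expected gain at least $\rho\cdot\mathrm{OPT}_k$. Both $k$ and $K\ge k$ are constants. As in [6], we treat arithmetic on entropies as exact.

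**Weak signals.** Let $\pi$ be the PWM, that is, the product of the marginals of $P$. For $A\subseteq V$, define $f_A(x)=P(x_A)/\pi(x_A)$ on the support of $\pi$. A training set is *$(K,\Lambda)$-weak* if
$$1/\Lambda\le f_A\le\Lambda\qquad\text{whenever }|A|\le K+1 .$$

The Efron–Stein decomposition [11] provides functions $g_S$, one for each $S\subseteq V$, that are orthogonal under $\pi$ and satisfy $f_A=\sum_{S\subseteq A}g_S$ for every $A$. We call $c_S=\mathbb E_\pi g_S^2$ the *weight* of $S$. For sets of bounded size, it can be computed by inclusion–exclusion from the numbers $\mathbb E_\pi f_A^2$.

A hyperedge $(T,h)$ *covers* $S$ if $h\in S\subseteq T+h$. Let $q(T,h)$ be the total weight it covers. A topology covers each set at most once, since the head must be the last element of the set in any topological order.

**Lemma 1.** *In a $(K,\Lambda)$-weak training set, every hyperedge with $|T|\le K$ satisfies*
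$$\frac{q(T,h)}{2\Lambda}\le I(h;T)\le\frac{\Lambda\, q(T,h)}2 .$$

*Proof.* Put $f=f_{T+h}$ and $g=f_T$. By orthogonality, $q(T,h)=\mathbb E_\pi(f-g)^2$. Both functions have mean 1, so $I(h;T)=\mathbb E_\pi[f\ln(f/g)-f+g]$. By Taylor's theorem, the bracket equals $(f-g)^2/(2\xi)$ for some $\xi$ between $f$ and $g$. □

**Connection to set families.** Let $\mathcal E$ be a nonempty family of $(k+1)$-element subsets of $V$. Let $\mathrm{cov}_K(\mathcal E)$ be the largest number of its members covered by a topology of order $K$. We encode $\mathcal E$ in a training set by slightly biased parities, as Srebro did for undirected models [17].

**Lemma 2.** *Fix $\Lambda>1$ and $\rho>0$. Suppose that an algorithm achieves fraction $\rho$ with order $K$ on $(K,\Lambda)$-weak training sets. Then, given $\mathcal E$, we can find in polynomial time, with high probability, a topology of order $K$ covering at least $\rho\,\mathrm{cov}_k(\mathcal E)/8$ members of $\mathcal E$.*

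*Proof.* We may assume $\Lambda\le2$. Let $\Omega$ be a list of polynomially many sequences in which any $K+k+2$ positions are uniform and independent. To build one, evaluate all polynomials of degree at most $K+k+1$ at $|V|$ points of a field of size $4^a$, with $a$ as small as possible. Then map the field evenly onto the four bases.

For $e\in\mathcal E$, let $\chi_e(x)$ be $1$ if $x$ has an even number of purines in $e$, and $-1$ otherwise. Let $\eta$ be the largest reciprocal of an integer with $\eta|\mathcal E|\le1-1/\Lambda$. Include each $x\in\Omega$ in the training set $1/\eta+\sum_e\chi_e(x)$ times. Each position is then uniform, and for $|A|\le K+1$,
$$f_A=1+\eta\sum_{e\in\mathcal E,\ e\subseteq A}\chi_e .$$
So the training set is $(K,\Lambda)$-weak. Each member of $\mathcal E$ has weight $\eta^2$, and every other nonempty set of size at most $K+1$ has weight zero.

By Lemma 1, a topology of order $K$ covering $s$ members has gain between $\eta^2s/4$ and $\eta^2s$. The algorithm therefore covers at least $\rho\,\mathrm{cov}_k(\mathcal E)/4$ members in expectation. It never covers more than $|\mathcal E|$, so it reaches half of this bound with probability at least $\rho/(8|\mathcal E|)$. We repeat it polynomially many times and keep the best result. □

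At order $k$, each position can cover only one member. Hence $\mathrm{cov}_k(\mathcal E)$ is the maximum, over all orderings of $V$, of the number of positions that are last in some member of $\mathcal E$.

## 3 Limits on choosing a good model

**Models of the same order.** Our first reduction starts from *label cover*. An instance is a graph with $N$ edges, a set of $R$ labels, and a list of allowed label pairs for each edge. A labeling of the vertices satisfies an edge if it gives the endpoints an allowed pair.

We use the following consequence of the PCP theorem [2] and parallel repetition [16]. There is an absolute integer constant $D$ such that, for every $k\ge2$, it is NP-hard to distinguish these two kinds of instances with $R\le k^{D-1}$:

- *satisfiable* instances, where some labeling satisfies every edge;
- *unsatisfiable* instances, where no labeling satisfies more than $N/k^3$ edges.

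**Theorem 1.** *There is an absolute constant $C$ with the following property. For every sufficiently large $k$, no algorithm achieves fraction $C\ln k/k$ with order $k$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even on $(k,\Lambda)$-weak training sets, for any fixed $\Lambda>1$.*

The construction gives every position many candidate parent sets. They are assembled from a limited supply of shared groups, which limits the number of parents that can profit from being placed last.

*Proof.* Take a label cover instance with $N$ large and no isolated vertices. Put $j=\lfloor k/2\rfloor$ and $\ell=\lceil4\ln(2Rk)\rceil$. Then $\ell=O(\log k)$, and for large $k$ we have $6\le\ell\le k/e$.

Create $4jN$ positions for each edge, $n=4jN^2$ in all. For a vertex $x$, let $V_x$ consist of the positions on edges at $x$. Give $x$ a set of $s_x=N\deg(x)$ *slots*, so that $|V_x|=4js_x$. Now make the following independent choices.

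- For each slot $i$ of $x$ and each label $a$, form a *group* $G(i,a)$ from $j$ independent uniform draws from $V_x$.
- For each position $v$ on an edge $xy$, choose a uniform slot $i_v$ of $x$ and a uniform slot $i'_v$ of $y$.

For each position $v$ and each pair $(a,b)$ allowed on its edge, put the set
$$\{v\}\cup G(i_v,a)\cup G(i'_v,b)\tag{1}$$
into $\mathcal E$. Pad these sets to size $k+1$ using $k$ common dummy positions.

*Satisfiable instances.* Let $a(\cdot)$ be a labeling that satisfies every edge. Let $U$ be the union of the groups $G(i,a(x))$ over all vertices $x$ and their slots $i$. Then $|U|\le j\sum_xs_x=n/2$. Place the dummy positions and $U$ first. Every other position is last in one of its sets (1), so $\mathrm{cov}_k(\mathcal E)\ge n/2$.

*Unsatisfiable instances.* Put $t_x=\ell s_x$ and $t=\sum_xt_x=\ell n/(2j)$. A *selection* is a set of (slot, label) pairs that contains at most $t_x$ pairs from the slots of each $x$. It *serves* a position $v$ if it contains $(i_v,a)$ and $(i'_v,b)$ for some allowed pair $(a,b)$. We claim that two properties hold with probability $1-o(1)$ as $N$ grows.

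(a) For each $x$, every subset of $V_x$ of size $t_x$ is disjoint from fewer than $t_x$ of the groups of $x$.

(b) Every selection serves fewer than $Dt$ positions.

For (a), a group misses a given subset with probability $(1-\ell/(4j))^j\le e^{-\ell/4}\le1/(2Rk)$. The probability of failure at $x$ is therefore at most
$$\binom{Rs_x}{t_x}\binom{4js_x}{t_x}(2Rk)^{-t_x}\le\left(\frac{eR}{\ell}\cdot\frac{4ej}{\ell}\cdot\frac1{2Rk}\right)^{t_x}\le4^{-t_x}.$$
There are at most $2N$ vertices and $t_x\ge N$, so (a) follows.

For (b), fix a selection. Let $p_x(a)$ be the fraction of the slots of $x$ that it pairs with label $a$. Since $\sum_ap_x(a)\le\ell$, we can label the vertices independently so that $x$ receives $a$ with probability at least $p_x(a)/\ell$. No labeling satisfies more than $N/k^3$ edges, so
$$\sum_{xy}\ \sum_{(a,b)\text{ allowed}}p_x(a)p_y(b)\le\ell^2N/k^3 .$$
The expected number $\mu$ of served positions is thus at most $\ell^2n/k^3\le\ell t/k^2$. Positions are served independently, so at least $Dt$ are served with probability at most
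$$\left(\frac{e\mu}{Dt}\right)^{Dt}\le k^{-Dt}.$$
A selection consists of at most $t$ out of at most $Rt$ pairs, so there are at most $(eR)^t$ selections. As $R\le k^{D-1}$, property (b) fails with probability at most $(e/k)^t$.

Assume (a) and (b), and fix any ordering of the positions. Let $Z_x$ be the last $t_x$ positions of $V_x$. Call a group of $x$ *early* if it misses $Z_x$. By (a), the indices of the early groups form a selection.

Consider a position $u$, outside all the sets $Z_x$, that is last in a set (1). There are two cases.

- Suppose $u$ lies in one of the two groups. Then it is the last element of that group. The group is early, since a group of $x$ that meets $Z_x$ has its last element there. This accounts for at most $t$ positions.
- Otherwise $u=v$. Both groups precede $v$, and $v$ precedes $Z_x$ and $Z_y$. So both groups are early, and the selection serves $v$. By (b), this accounts for fewer than $Dt$ positions.

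Adding the sets $Z_x$ and the dummy positions, we obtain
$$\mathrm{cov}_k(\mathcal E)\le(D+2)t+k\le(D+3)\frac{\ell n}{2j}.$$
By Lemma 2, any fraction above $8(D+3)\ell/j=O(\log k/k)$ would distinguish the two kinds of instances in randomized polynomial time. □

**Models of higher order.** With more parents, one position can cover several members of $\mathcal E$. The next theorem shows that this cannot yield a constant fraction until the order is quadratic.

**Theorem 2.** *For every $\varepsilon>0$ there is $c>0$ with the following property. If $k\le K\le ck^2$ and $\Lambda>1$, then no algorithm achieves fraction $\varepsilon$ with order $K$ on $(K,\Lambda)$-weak training sets, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* There is a constant $\Delta$ such that estimating the independence number within a factor $48/\varepsilon$ is NP-hard in graphs of maximum degree $\Delta$ [1]. Take such a graph with $N$ vertices, none of them isolated. Its independence number $\alpha$ is at least $\beta N$, where $\beta=1/(\Delta+1)$. Set
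$$\lambda=\frac{\Delta+2}{\beta},\qquad c=\frac{\beta}{4\Delta\lambda},\qquad j=\lfloor k/\Delta\rfloor,\qquad B=N^2,\qquad z=\lceil\lambda B/j\rceil .$$
The hypothesis implies $k\ge1/c$. For large $N$ it follows that $z\le4\Delta\lambda B/k\le B$.

Replace each vertex $x$ by a set $V_x$ of $B$ positions. For each $v\in V_x$, make $k$ independent draws. Each draw is uniform in $V_y$ for some neighbor $y$ of $x$, and each neighbor receives at least $j$ draws. Let $e_v$ consist of $v$ and its draws.

Discard $e_v$ if it repeats a draw or shares two positions with another set $e_{v'}$. Let $\mathcal E$ consist of the remaining sets. A repeated draw has probability $O(1/B)$. Given $e_v$, the set $e_{v'}$ shares two positions with it with probability $O(1/B)$ if $v'\in e_v$, and $O(1/B^2)$ otherwise. So each set is discarded with probability $O(1/N)$. With high probability, only $o(NB)$ sets are discarded.

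Placing last the positions of a maximum independent set now shows that
$$\mathrm{cov}_k(\mathcal E)\ge\alpha B-o(NB)\ge\alpha B/2 .$$

With high probability, the following also holds. For every $y$ and every $Z\subseteq V_y$ of size $z$, fewer than $\beta B$ of the sets that draw from $V_y$ miss $Z$. Indeed, at most $\Delta B$ sets draw from $V_y$, and each misses $Z$ independently with probability at most $e^{-\lambda}$. The probability of failure at $y$ is at most
$$2^B\,2^{\Delta B}\,e^{-\lambda\beta B}\le2^{-B}.$$

Take any topology of order $K$ and a topological order of it. Let $Z_y$ be the last $z$ positions of $V_y$. Each covered set $e_v$, with $v\in V_x$, is of one of three kinds.

- *Its last element lies in some $Z_y$.* The sets covered by one position intersect only in that position, so there are at most $K/k$ of them. This gives at most $NzK/k\le\beta NB$ sets.
- *It misses $Z_y$ for some neighbor $y$ of $x$.* This gives at most $\beta NB$ sets.
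- *Neither holds.* Then the last draw from each neighboring $V_y$ lies in $Z_y$, so the last element of $e_v$ is $v$. As $v\notin Z_x$, the set $Z_x$ begins later than $Z_y$ for every neighbor $y$. Vertices $x$ with this property are pairwise nonadjacent. This gives at most $\alpha B$ sets.

Hence $\mathrm{cov}_K(\mathcal E)\le3\alpha B$. By Lemma 2, an algorithm achieving fraction $\varepsilon$ would produce a number between $\varepsilon\alpha B/16$ and $3\alpha B$. This estimates $\alpha$ within a factor $48/\varepsilon$. □

**Note on earlier hardness results.** Exact structure learning is NP-hard even from large samples [8]. Dasgupta [10] showed that the log-likelihood of polytrees with two parents is hard to approximate within some constant factor.

Harviainen, Sommer and Sorge [13] proved hardness within a factor $\Omega(k/\log^2k)$ for polytrees with $k$ parents and arbitrary scores. They reduce from independent set and use the Unique Games hardness of [3], which was later converted to NP-hardness under randomized reductions [5]. The same bound holds for general topologies with arbitrary scores: give a vertex score 1 when its parents are all of its neighbors.

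The quantity $\mathrm{cov}_k$ is a form of the semi-induced matching number. Chalermsook, Laekhanukit and Nanongkai [7] showed that it is hard to approximate within $k^{1-\varepsilon}$. Our use of random groups as dispersers, and of the point in an ordering where a set is nearly exhausted, follows their work and Trevisan's [18].

The proof of property (b) uses an idea of Lee and Manurangsi [14]. They start from a gap much larger than the one sought, which saves a logarithm in the union bound.

## 4 Algorithms that use a higher order

### 4.1 Weak signals

Theorem 2 is tight up to the constant $c$.

**Theorem 3.** *Let $r\ge1$ be an integer and let $K=rk(k+1)$. On $(K,\Lambda)$-weak training sets, a deterministic algorithm achieves fraction $(1-2^{-r})/\Lambda^2$ with order $K$.*

*Proof.* We first choose hyperedges without regard to cycles. Make $r$ passes through the positions. At position $h$, choose the hyperedge $(T,h)$ with $|T|\le k$ that covers the most weight not yet covered.

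Let $Q$ be the weight covered by an optimal topology of order $k$, and let $C_i$ be the weight we have covered after pass $i$. In that pass, the optimal topology's hyperedge at $h$ was available to us. Our choice at $h$ therefore added at least the weight that this hyperedge covers and that is still uncovered after the pass. Summing over $h$ gives $C_i-C_{i-1}\ge Q-C_i$. Hence $C_r\ge(1-2^{-r})Q$.

We now order the positions from last to first. Let $U$ be the set of positions not yet placed. There are $r|U|$ chosen hyperedges with heads in $U$, and each contains at most $k+1$ positions. So some $v\in U$ lies in at most $r(k+1)$ of them. Place $v$ last in $U$, and give it as parents all other positions of $U$ in those hyperedges. There are at most $K$ of these. Remove $v$ from $U$ and repeat.

Suppose a chosen hyperedge $(T,h)$ covers $S$, and let $v$ be the first element of $S$ to be removed. At that moment $S\subseteq U$, and in particular $h\in U$. So all of $S-v$ become parents of $v$, and the new topology covers $S$. By Lemma 1, its gain is at least $C_r/(2\Lambda)$, while $\mathrm{OPT}_k\le\Lambda Q/2$. □

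### 4.2 Arbitrary signals

Without Lemma 1, the information supplied by different hyperedges need not add up. A higher order still beats the fraction $1/k$.

**Theorem 4.** *For every $k\ge6$ there is $K$ such that, on all training sets, a randomized algorithm achieves with order $K$ the fraction*
$$\Big(1-\frac5k\Big)\rho_k,\qquad\text{where}\quad\rho_k=\frac{k^{-1/k}}{k}\ln\frac{k+1}2=(1-o(1))\frac{\ln k}{k}.$$

In a random ordering, a position follows all $k$ of its parents with probability only $1/(k+1)$. However, if a missing parent would have told us much about a child, then the child tells us much about that parent. The next lemma adds up these contributions by the chain rule, in the spirit of the pinning lemma [15].

**Lemma 3.** *For all $k\ge2$ and $\Delta$ there is $K$ with the following property. Let $F$ and $U$ be disjoint sets of positions. Let each $h\in U$ have a set $T_h\subseteq F\cup U$ of at most $k$ parents, with no directed cycles, and let each position of $U$ have at most $\Delta$ children. Place $U$ after $F$ in uniformly random order, and give each position its best set of at most $K$ earlier parents. Then the expected gain on $U$ is at least $\rho_k\sum_{h\in U}I(h;T_h)$.*

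*Proof.* Join two positions of $U$ if one is a parent of the other. Let $N_r(h)$ consist of the positions of $U$ within distance $r$ of $h$, together with their parents in $F$. Put $r_0=2k^3+1$ and $K=(k+1)(k+\Delta+1)^{r_0}$, so that $|N_{r_0}(h)|\le K$.

For $\theta\in(0,1)$, let the random set $Y$ contain all of $F$, and each position of $U$ independently with probability $\theta$. Define
$$G(\theta)=\sum_{h\in U}\mathbb E\,I\big(h;(Y\cap N_{r_0}(h))-h\big).$$
The random order can be generated from independent uniform times in $[0,1]$. Conditioning on the time of each $h$ shows that the expected gain is at least $\int_0^1G(\theta)\,d\theta$. Fix $\theta$ with $\theta^k\ge1/k$, and write $G=G(\theta)$.

Let $\prec$ be a fixed order with $F$ first and parents before children. For a set $A$, let $A_{\prec h}$ denote its elements that precede $h$ in this order. Put
$$\varphi_h^r(A)=I\big(h;A_{\prec h}\cap N_r(h)\big),\qquad\Phi_r=\sum_{h\in U}\mathbb E\,\varphi_h^r(Y).$$
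The function $\varphi_h^r(A)$ is nondecreasing in $r$ and in $A$, and $0\le\Phi_1\le\Phi_{r_0}\le G$. So we can fix an odd $r\le r_0-2$ with
$$\Phi_{r+2}-\Phi_r\le G/k^3.\tag2$$

*Restoring the missing parents.* For $u\in T_h\cap U$, let
$$\delta_{h,u}=\varphi_h^r(Y+u)-\varphi_h^r(Y-u)\ge0 .$$
This quantity does not depend on whether $u\in Y$. Add the elements $u_1,\dots,u_d$ of $T_h\cap U$ to $Y$ one at a time. Step $i$ increases the expectation of $\varphi_h^r$ by
$$(1-\theta)\,\mathbb E[\delta_{h,u_i}\mid u_1,\dots,u_{i-1}\in Y]\le(1-\theta)\,\theta^{1-i}\,\mathbb E\,\delta_{h,u_i}.$$
After the last step, $\varphi_h^r$ is at least $I(h;T_h)$.

Let $\sigma=\frac1k\sum_{i=1}^k\theta^{1-i}$. The terms of this sum increase, so the average of the first $d\le k$ of them is at most $\sigma$. Averaging over all ways of listing $T_h\cap U$ gives
$$I(h;T_h)\le\mathbb E\,\varphi_h^r(Y)+(1-\theta)\,\sigma\sum_{u\in T_h\cap U}\mathbb E\,\delta_{h,u}.\tag3$$

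*Charging the increments to the parents.* Fix $u\in U$, and let $A=(Y\cap N_{r+1}(u))-u$. Each child $h$ of $u$ satisfies $N_r(h)\subseteq N_{r+1}(u)\subseteq N_{r+2}(h)$. Therefore
$$\varphi_h^r(Y+u)\le I(h;A_{\prec h}+u)\le\varphi_h^{r+2}(Y-u)+I(u;h\mid A_{\prec h}).$$
The set $Y-u$ is distributed as $Y$ conditioned on $u\notin Y$, and $\varphi_h^{r+2}-\varphi_h^r$ is nonnegative. Hence
$$\mathbb E\,\delta_{h,u}\le\mathbb E\,I(u;h\mid A_{\prec h})+\frac{\mathbb E[\varphi_h^{r+2}(Y)-\varphi_h^r(Y)]}{1-\theta}.\tag4$$

By the chain rule, $I(u;A)=\sum_{w\in A}I(u;w\mid A_{\prec w})$. A child $h$ of $u$ lies in $A$ with probability $\theta$, independently of $A_{\prec h}$. So
$$\theta\sum_{h:\,u\in T_h}\mathbb E\,I(u;h\mid A_{\prec h})\le\mathbb E\,I(u;A).\tag5$$
Summed over $u\in U$, the right side of (5) is at most $G$.

*Combining the bounds.* We have $(1-\theta)\sigma/\theta=(\theta^{-k}-1)/k$ and $\sigma\le\theta^{-k}\le k$. Summing (3) over $h$ and applying (4), (5) and (2) gives
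$$\sum_{h\in U}I(h;T_h)\le G+\frac{\theta^{-k}-1}{k}\,G+\sigma k\,\frac G{k^3}\le\Big(1+\frac1{k\theta^k}\Big)G .$$
The lemma follows, because
$$\int_{k^{-1/k}}^1\frac{k\theta^k}{1+k\theta^k}\,d\theta\ge k^{-1/k}\int_{k^{-1/k}}^1\frac{k\theta^{k-1}}{1+k\theta^k}\,d\theta=\rho_k.\qquad\square$$

The optimal topology is unknown, and its positions may have many children. We deal with both difficulties by shortening the lists of candidate parent sets, using a standard sunflower argument.

A *sunflower* is a family of sets whose pairwise intersections all equal one set, its *core*. The parts of its members outside the core are its *petals*. By the theorem of Erdős and Rado [12], any family of more than $i!\,s^i$ sets of size $i$ contains a sunflower with $s+1$ members.

*Proof of Theorem 4.* Let $w_h=\max_{|T|\le k}I(h;T)$ and $W=\sum_hw_h$. In a random ordering, each position follows its best parent set with probability at least $1/(k+1)$. Thus $W\le(k+1)\mathrm{OPT}_k$.

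*The algorithm.* Put $s=\lceil k^k\ln k\rceil$. For each $h$, scan the candidate parent sets $T$ of size at most $k$ in nonincreasing order of $I(h;T)$. Keep $T$ unless $s$ of the sets already kept form a sunflower whose core lies in $T$.

The kept sets contain no sunflower with $s+1$ members, since its last member would have been rejected. So their union $Z_h$ has size at most a constant $z\ge1$ that depends only on $k$.

Put $b=zk^2$ and $\Delta=\lceil be^b\rceil$. Choose $\xi$ uniformly in $[0,1)$, and give each position $h$ with $w_h>0$ the *level* $\lfloor\xi-(\ln w_h)/b\rfloor$. Let $Y_0$ contain each position independently with probability $1/k$. We *promote* a position $u$ in any of the following cases:

1. $u\in Y_0$ or $w_u=0$;
2. $u\in Z_h$ for some $h$ whose level is smaller than that of $u$;
3. $u\in Z_h$ for more than $\Delta$ positions $h$ on the level of $u$.

Place the promoted positions first. Then place the others by increasing level, in random order within each level. Give each position its best set of at most $K$ earlier parents, with $K$ taken from Lemma 3. For fixed $k$, this takes polynomial time.

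*The cost of promotion.* Let $u\in Z_h$ with $0<w_u<w_h$. The two positions have different levels with probability at most $\ln(w_h/w_u)/b$, and $w_u\ln(w_h/w_u)\le w_h$. So the sum of $w_u$ over the positions in case 2 has expectation at most $zW/b=W/k^2$.

Values of $w$ on one level differ by a factor of at most $e^b$. So a position in case 3 satisfies $w_u\le\frac1b\sum_{h:\,u\in Z_h}w_h$. The sum of $w_u$ over these positions is also at most $W/k^2$.

*Comparison with the optimum.* Let $T_h^*$ be the parent sets of an optimal topology of order $k$. For each $h$, let $T_h$ be a kept set with
$$T_h\subseteq T_h^*\cup Y_0\qquad\text{and}\qquad I(h;T_h)\ge I(h;T_h^*).$$
If there is no such set, let $T_h=\emptyset$.

If $T_h^*$ was kept, it qualifies. Otherwise, $s$ sets kept before it form a sunflower with core in $T_h^*$. Their petals lie in $Y_0$ independently, each with probability at least $k^{-k}$. So a suitable set exists with probability at least $1-1/k$.

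Allowing also for the event $h\in Y_0$ and for cases 2 and 3, we get
$$\mathbb E\sum_{h\text{ not promoted}}I(h;T_h)\ge\Big(1-\frac2k\Big)\mathrm{OPT}_k-\frac{2W}{k^2}\ge\Big(1-\frac5k\Big)\mathrm{OPT}_k .$$

Now fix $\xi$ and $Y_0$. Let $U$ be the unpromoted positions of one level, and let $F$ be all positions placed before them. The sets $T_h$, for $h\in U$, meet the conditions of Lemma 3:

- They lie in $F\cup U$, by case 2.
- Every arc inside $U$ belongs to the optimal topology, by case 1, so there are no cycles.
- Each position of $U$ has at most $\Delta$ children in $U$, by case 3.

Applying Lemma 3 to each level and summing completes the proof. □

## 5 Conclusions

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient replacement for the greedy heuristic of [6] can guarantee more than an $O(\log k/k)$ fraction of the optimal gain at order $k$, for large constant $k$. For weak signals, the order needed to recover a constant fraction is $\Theta(k^2)$. For arbitrary signals, a sufficiently high constant order recovers a $(1-o(1))\ln k/k$ fraction.

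These are worst-case statements about likelihood on the training set. They do not address the small orders used in the experiments of [6], or the amount of data that models of higher order would need.

**Future work.** At order $k$, a factor of $\log k$ remains between Theorem 1 and Ziegler's algorithm. Theorem 4 does not close this gap, because it uses a higher order. Can the fraction $\Omega(\log k/k)$ be achieved with order $k$ itself?

Second, the order used in Theorem 4 is doubly exponential in a polynomial of $k$. We do not know whether a polynomial order suffices.

Lastly, our lower bounds give no explicit constant for $k=2$, the order of most practical interest.
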